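# Conditionally Tight Approximation Thresholds for the Robust Multi-product Newsvendor Model with Substitution

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines, under exponential time hypotheses, how well the Robust Multi-product Newsvendor Model with Substitution (R-MNMS) of Zhang, Xie and Sarin can be approximated when each demand can fall by at most a fraction $\theta$. Their conservative approximation certifies at least $1-\theta$ times the optimal profit, for the simple reason that it is no worse than ignoring the budget of uncertainty. We show that this cannot be improved. Under the Nondeterministic Exponential Time Hypothesis, no conservative mixed integer linear program that is built in polynomial time guarantees $1-\theta+\varepsilon$. Under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm does. Both bounds hold for products with identical prices, costs and salvage values. For the general model, assuming randomized ETH and the Unique Games Conjecture, the polynomial-time threshold is exactly $(1-\theta)\alpha_{\rm DC}$, where $\alpha_{\rm DC}\approx0.8745$ is the threshold of Max-DiCut. The hard instances have small critical ratios.

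*Keywords:* Newsvendor model, robust optimization, cardinality-constrained uncertainty set, conservative approximation, hardness of approximation

---

## 1. Introduction

This paper examines the limits of approximation for R-MNMS, introduced by Zhang, Xie and Sarin [24]. A retailer orders $n$ products, and customers who find one product sold out may buy another. The demands of at most $k$ products may deviate from their nominal values, and the retailer maximizes the worst-case profit. Substitution pools risk. For instance, a generic item that attracts customers from many unavailable brands has a nearly stable demand, because only a few of those brands can decline at once.

Since evaluating the worst case is NP-hard, [24] replaced it by a linear relaxation and obtained a compact mixed integer linear program (MILP), called the conservative approximation. It is exact when $k=n$ or when there is no substitution, and it performs well in their experiments. One may hope to strengthen it with valid inequalities or additional variables, so that it always captures some of the value of pooling. We show that, under exponential time hypotheses, no efficient strengthening has a better worst-case ratio than planning for all demands to fall together.

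### 1.1. Relevant Literature

Two lines of work are relevant: approximations of inventory and robust models, and hardness of dense subgraph problems.

In the first line, [23] expressed the deterministic substitution model as the maximization of a set function, which is a directed cut function. [24] added the uncertainty set of [3] and proved that the inner problem is NP-hard. Related linear and semidefinite conservative approximations appear in [2]. Closest in spirit is [11], which showed that affine policies match the known hardness of two-stage robust covering under budgeted uncertainty, up to a constant factor. We know of no published inapproximability bound for R-MNMS beyond what it inherits from the deterministic model. Inherited bounds do not depend on $\theta$. They also say nothing about MILPs, since the deterministic model has an exact compact one.

In the second line, [5, 16] proved ETH-hardness of Densest $k$-Subgraph by reductions of subexponential size, with an entropy argument in [5]. We need a gap between a small set that contains many hyperedges and the absence of any small set that even partly covers that many. Such a gap was obtained in [15] from cliques and their subcliques, assuming polynomial hardness of Densest $k$-Subgraph. We use the same kind of set system, but start from 3SAT. Our analysis combines the entropic view of Turán's theorem in [7] with the blowing-up method of [1]. We also borrow the selector argument of [21] and multiscale acyclic graphs of the kind used in [8].

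### 1.2. Summary of Main Contributions

Fix a rational deviation ratio $\theta\in(0,1]$ and a constant $\varepsilon>0$. The hypotheses below are stated in Section 2.2.

(i) Under the Nondeterministic ETH, no compact conservative MILP has ratio $1-\theta+\varepsilon$. Thus the formulation of [24] has the best worst-case ratio in this class.

(ii) Suppose that the products have identical prices, costs and salvage values, and that the substitution rates out of each product sum to at most one. Ordering the lowest demands has ratio $1-\theta$. Under ETH, no polynomial-time algorithm has ratio $1-\theta+\varepsilon$.

(iii) For general instances, the loss from uncertainty multiplies the loss from choosing which products to stock. Under ETH, no polynomial-time algorithm has ratio $\frac{12}{13}(1-\theta)+\varepsilon$. Under randomized ETH and the Unique Games Conjecture, the threshold is exactly $(1-\theta)\alpha_{\rm DC}$.

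The matching guarantees are elementary, and the contribution lies in the impossibility results.

Section 2 gives the model and Section 3 the guarantees. Section 4 constructs a hard pooling structure. Section 5 proves the thresholds, and Section 6 concludes.

*Notation:* We write $[n]=\{1,\dots,n\}$ and $(x)_+=\max\{x,0\}$. Vectors are bold, and $\mathbf 1$ is the all-ones vector. Entropy, with natural logarithms, is denoted by $\mathbb H$. The parameter $m$ bounds the number of clauses of a 3SAT formula and is assumed large compared with all fixed constants.

## 2. Model Formulation

We use formulation (11) of [24], in which the substitution rates are already at their lowest values. Product $i$ has price, cost and salvage value $p_i\ge c_i\ge s_i$. Put $\overline P_i=p_i-c_i$ and $\overline S_i=p_i-s_i$. Its nominal demand is $D_i$ and its deviation is $l_i\in[0,\theta D_i]$. The substitution rate from $j$ to $i$ is $\alpha_{ji}\in[0,1]$, with $\alpha_{ii}=0$.

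In a scenario $\boldsymbol z\in\{0,1\}^n$, product $i$ has own demand $\tilde D_i=D_i-l_iz_i$ and effective demand
$$\tilde D_i^s=\tilde D_i+\sum_{j\in[n]}\alpha_{ji}(\tilde D_j-Q_j)_+ .$$
We call the sum its *inflow*. Its *unmet demand* is $(\tilde D_i-Q_i)_+$, its *sales* are $\min\{Q_i,\tilde D_i^s\}$, and its *leftover* is $(Q_i-\tilde D_i^s)_+$. With $X=\{\boldsymbol z\in\{0,1\}^n:\sum_i z_i\le k\}$, R-MNMS is
$$v^*=\max_{\boldsymbol Q\ge \mathbf 0}f(\boldsymbol Q),\qquad f(\boldsymbol Q)=\min_{\boldsymbol z\in X}\Pi(\boldsymbol Q,\boldsymbol z),\qquad \Pi(\boldsymbol Q,\boldsymbol z)=\sum_i\Big[\overline P_iQ_i-\overline S_i(Q_i-\tilde D_i^s)_+\Big].$$
Note that $v^*\ge f(\mathbf 0)=0$.

An instance is *substochastic* if $\sum_i\alpha_{ji}\le1$ for every $j$. It is *uniform* if, in addition, $(p_i,c_i,s_i)$ is the same for all products. All our hard instances are substochastic and have $\boldsymbol l=\theta\boldsymbol D$.

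### 2.1. Algorithms and Conservative Formulations

An algorithm has *ratio* $r$ if it returns an order with $f(\boldsymbol Q)\ge rv^*$. A randomized algorithm may fail with probability at most $1/n$.

**Definition 1.** A *compact conservative formulation* is a deterministic polynomial-time procedure that maps an instance to a rational maximization MILP. The variables include $\boldsymbol Q\ge\mathbf 0$, and every feasible solution has objective value at most $f(\boldsymbol Q)$. The formulation has *ratio* $r$ if its optimal value is always at least $rv^*$.

The time needed to solve the MILP is not restricted.

Let $\psi_j=(D_j-Q_j)_+$, $\psi_j'=(D_j-l_j-Q_j)_+$ and $M_i=D_i+\sum_j\alpha_{ji}D_j$. The conservative approximation of [24] has value
$$v^{CA}=\max_{\mathbf 0\le \boldsymbol Q\le \boldsymbol M}\Big\{\sum_i\overline P_iQ_i-\max_{\boldsymbol x,\boldsymbol y,\boldsymbol z}\sum_i\overline S_i\Big[(Q_i-D_i)x_i+l_iy_{ii}-\sum_j\alpha_{ji}\big(\psi'_jy_{ji}+\psi_j(x_i-y_{ji})\big)\Big]\Big\},\tag{1}$$
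where $\boldsymbol x,\boldsymbol z\in[0,1]^n$, $\sum_jz_j\le k$ and $0\le y_{ji}\le\min\{x_i,z_j\}$. Its MILP form, Model (27) of [24], satisfies Definition 1.

### 2.2. Complexity Assumptions

ETH asserts that 3SAT with $m$ clauses cannot be decided in time $2^{o(m)}$. For statements about randomized algorithms, ETH means its randomized version. The Nondeterministic ETH (NETH, cf. [6]) asserts that no nondeterministic algorithm accepts exactly the unsatisfiable formulas in that time. These versions follow from the usual ones by sparsification [14]. We only need to exclude time $2^{O(m^{4/5})}$.

Let $H$ be a loopless digraph on a vertex set $W$, with rational weights $w_{gh}\ge0$ that sum to one. For $\boldsymbol\beta\in[0,1]^W$, put
$$\operatorname{val}(\boldsymbol\beta)=\sum_{g,h}w_{gh}(1-\beta_g)\beta_h .$$
This function is multilinear, so its maximum $\operatorname{opt}(H)$ is the largest weight of a directed cut. For constants $0<\lambda_0<\lambda_1\le1$, the problem $\mathrm{GapDiCut}(\lambda_1,\lambda_0)$ is to distinguish $\operatorname{opt}(H)\ge\lambda_1$ from $\operatorname{opt}(H)\le\lambda_0$.

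**Fact 1.** *The following hold for every $\delta>0$.*

(i) *[13, 22] GapDiCut is NP-hard for some constants with $\lambda_0/\lambda_1\le12/13+\delta$.*

(ii) *[19, 20] Let $\alpha_{\rm DC}$ be the integrality ratio of the canonical semidefinite relaxation of Max-DiCut. Weighted Max-DiCut has a randomized polynomial-time algorithm with ratio $\alpha_{\rm DC}-\delta$. Under the Unique Games Conjecture (UGC), GapDiCut is NP-hard for some constants with $\lambda_0/\lambda_1\le\alpha_{\rm DC}+\delta$.*

By [4], this threshold lies in $[0.87446,0.87461]$. A proof of UGC has been announced in [18], but we keep it as an explicit assumption.

## 3. Baseline Guarantees

This section records what can be achieved by ignoring the budget.

**Proposition 1.**

(i) *Every instance satisfies $v^{CA}\ge(1-\theta)v^*$.*

(ii) *Every uniform instance satisfies $f(\boldsymbol D-\boldsymbol l)\ge(1-\theta)v^*$.*

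(iii) *A polynomial-time algorithm with ratio $r$ for weighted Max-DiCut gives one with ratio $(1-\theta)r$ for R-MNMS.*

*Proof.* See Appendix A.1. □

**Example 1.** Take $n-1$ products with $D_j=1$ and $l_j=\theta$, each substituted at rate one by a last product that has no own demand. Let $k=1$, $\overline P_i=1$ and $\overline S_i=n$. Stocking only the last product gives $v^*\ge n-1-\theta$.

In (1), take $z_j=1/n$ and $y_{ji}=x_i$, where $x_i=1/n$ if product $i$ has leftover in scenario $\mathbf 1$ and $x_i=0$ otherwise. The objective is then at most the total sales in that scenario, so $v^{CA}\le(1-\theta)(n-1)$. Hence the factor in Proposition 1(i) is tight.

This example concerns one particular relaxation. To defeat every formulation, we need pooling whose benefit is hard to certify.

## 4. A Hard Pooling Structure

### 4.1. The Set System

In the next lemma, the elements of $U$ represent sources of demand. A member of $\mathcal F_0$ represents a product that pools $d$ sources.

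**Lemma 1.** *Given a 3SAT formula $\varphi$ with at most $m$ clauses, one can compute in time $2^{O(m^{4/5})}$ a set $U$, a family $\mathcal F_0$ of $d$-element subsets of $U$, and positive integers $\kappa,\sigma,L$, with $\kappa\le|U|$ and $2^{m^{1/8}}\le L\le|U|$, such that:*

(i) *If $\varphi$ is satisfiable, some $Z\subseteq U$ of size $\kappa$ contains at least $\sigma$ members of $\mathcal F_0$.*

(ii) *If $\varphi$ is unsatisfiable, then for every $Z\subseteq U$ with $|Z|\le L\kappa$, at most $\sigma/L^2$ members $A\in\mathcal F_0$ satisfy $|A\cap Z|\ge d/L$.*

*Proof.* See Appendix A.2. □

In case (i), one scenario hits every source of many pools. In case (ii), very few pools are noticeably affected, even with a much larger budget.

### 4.2. The Removal Procedure

In case (i), the retailer might happen to avoid the vulnerable pools, so one good order does not refute $\varphi$. We therefore remove the pools on which an order relies, and repeat.

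Fix a rational constant $\eta\in(0,1/3]$. Call a family $\mathcal E\subseteq\mathcal F_0$ *safe* if every $Z\subseteq U$ of size $\kappa$ contains at most $4\sigma/(\eta L)$ members of $\mathcal E$.

- **Step 0:** Set $\mathcal F=\mathcal F_0$.
- **Step 1:** If $|\mathcal F|<\sigma/2$, stop. The procedure *completes*.
- **Step 2:** Obtain a safe family $\mathcal E\subseteq\mathcal F$.
- **Step 3:** If $|\mathcal E|<\eta|\mathcal F|$, stop. The procedure *stalls*. Otherwise remove $\mathcal E$ from $\mathcal F$ and go to Step 1.

**Lemma 2.** *The procedure runs for $O(m^{4/5})$ rounds. If it completes, then $\varphi$ is unsatisfiable.*

*Proof.* Each removal multiplies $|\mathcal F|$ by at most $1-\eta$, and $|\mathcal F_0|\le2^{O(m^{4/5})}$. This bounds the number of rounds. If the procedure completes, every set of size $\kappa$ contains at most $\sigma/2+O(m^{4/5})\cdot4\sigma/(\eta L)<\sigma$ members of $\mathcal F_0$. Now apply Lemma 1(i). □

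We implement Step 2 by solving an R-MNMS instance built from the current family, which has $|\mathcal F|\ge\sigma/2$. Both constructions below give every product
$$\overline P_i=1,\qquad \overline S_i=\overline S:=L|\mathcal F|/\sigma\ge2,\tag{2}$$
for example through $p_i=\overline S$, $c_i=\overline S-1$ and $s_i=0$. The profit then equals the total sales minus $\overline S-1$ times the total leftover.

In both constructions the total effective demand is at most $2|\mathcal F|$. Therefore
$$f(\boldsymbol Q)\ge0\quad\Longrightarrow\quad\text{total leftover}\le\frac{2|\mathcal F|}{\overline S-1}\le\frac{4\sigma}{L}\quad\text{for every }\boldsymbol z\in X.\tag{3}$$

Our reductions call an algorithm $m^{O(1)}$ times, on instances with $n\ge|U|\ge L$. A randomized algorithm succeeds in all these calls with probability $1-o(1)$. We may therefore argue as if it never fails.

## 5. Approximation Thresholds

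### 5.1. Uniform Instances and Conservative Formulations

Let $\deg(u)$ be the number of members of $\mathcal F$ that contain $u$.

**Construction I.** There is one product for each $u\in U$, with demand $\deg(u)/d$, and one for each $A\in\mathcal F$, with demand zero. The only nonzero rates are $\alpha_{uA}=1/\deg(u)$ for $u\in A$. Set $\boldsymbol l=\theta\boldsymbol D$ and $k=\kappa$, and use (2).

This instance is uniform. For an order $\boldsymbol Q$, define
$$y_A=Q_A+\sum_{u\in A}\frac{Q_u}{\deg(u)},\qquad\mathcal E(\boldsymbol Q)=\{A\in\mathcal F:y_A\ge1-\theta+\eta\}.$$

**Proposition 2.** *Construction I has the following properties.*

(i) *If $\varphi$ is unsatisfiable, then $v^*\ge(1-2/L)|\mathcal F|$.*

(ii) *If $f(\boldsymbol Q)\ge0$, then $\mathcal E(\boldsymbol Q)$ is safe.*

(iii) *Every order satisfies $f(\boldsymbol Q)\le(1-\theta+\eta)|\mathcal F|+|\mathcal E(\boldsymbol Q)|$.*

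*Proof.* For a scenario $\boldsymbol z\in X$, let $Z=\{u\in U:z_u=1\}$.

(i) Order $Q_u=0$ and $Q_A=1-1/L$. Product $A$ has effective demand $1-\theta|A\cap Z|/d$, so it has leftover only if $|A\cap Z|\ge d/L$. By Lemma 1(ii), the total leftover is at most $\sigma/L^2$. Hence
$$f(\boldsymbol Q)\ge(1-1/L)|\mathcal F|-\overline S\sigma/L^2=(1-2/L)|\mathcal F|.$$

For the other parts, fix any order and scenario. Let $b_i$ be the sales of product $i$, and put $a_A=b_A+\sum_{u\in A}b_u/\deg(u)$. The numbers $a_A$ sum to the total sales. The numbers $y_A-a_A$ are nonnegative and sum to at most the total leftover. Product $u$ has no inflow, so its unmet demand is $\tilde D_u-b_u$. It follows that
$$a_A\le\sum_{u\in A}\frac{\tilde D_u}{\deg(u)}=1-\frac{\theta|A\cap Z|}{d}.$$

(ii) Every $Z\subseteq U$ of size $\kappa$ arises from a scenario in $X$. If $A\in\mathcal E(\boldsymbol Q)$ and $A\subseteq Z$, then $y_A-a_A\ge\eta$. By (3), there are at most $4\sigma/(\eta L)$ such members.

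(iii) Scenario $\mathbf 0$ gives $f(\boldsymbol Q)\le\sum_Aa_A\le\sum_A\min\{y_A,1\}$, which implies the claim. □

We can now prove the first main result.

**Theorem 1.** *Fix a rational $\theta\in(0,1]$ and $\varepsilon>0$. The following hold even on uniform instances with $\boldsymbol l=\theta\boldsymbol D$.*

(i) *Under ETH, no polynomial-time algorithm has ratio $1-\theta+\varepsilon$.*

(ii) *Under NETH, no compact conservative formulation has ratio $1-\theta+\varepsilon$.*

*Proof.* Choose $\eta\le\varepsilon/3$. If $\varphi$ is unsatisfiable, Proposition 2(i) gives, in every round,
$$(1-\theta+\varepsilon)v^*\ge(1-\theta+2\eta)|\mathcal F|.\tag{4}$$
By Proposition 2(ii) and (iii), any order with $f(\boldsymbol Q)\ge(1-\theta+2\eta)|\mathcal F|$ yields a safe family $\mathcal E(\boldsymbol Q)$ of size at least $\eta|\mathcal F|$.

(i) In Step 2, run the algorithm on Construction I and take $\mathcal E=\mathcal E(\boldsymbol Q)$. Since $v^*\ge0$, the output always has $f(\boldsymbol Q)\ge0$, so this family is safe. If $\varphi$ is unsatisfiable, the procedure never stalls, by (4). If $\varphi$ is satisfiable, it cannot complete, by Lemma 2. This decides 3SAT in time $2^{O(m^{4/5})}$.

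(ii) In Step 2, build the MILP, and guess a feasible solution with objective value at least $(1-\theta+2\eta)|\mathcal F|$. Verify the guess and reject if it is wrong. Otherwise take $\mathcal E=\mathcal E(\boldsymbol Q)$, which is safe and has size at least $\eta|\mathcal F|$ because the formulation is conservative. Accept when the procedure completes.

By Lemma 2, only unsatisfiable formulas are accepted. If $\varphi$ is unsatisfiable, (4) shows that a correct guess exists in every round. It can be taken of length polynomial in the size of the MILP, because every feasible rational mixed integer linear system has such a solution (see [9]). This recognizes the unsatisfiable formulas in nondeterministic time $2^{O(m^{4/5})}$. □

**Remark 1.**

(i) Both bounds are attained, by Proposition 1. For $\theta=1$, which is the full range of deviations allowed in [24], the theorem excludes every positive constant ratio.

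(ii) Part (ii) concerns the profit that a formulation certifies. It does not limit the branch and cut algorithm of [24], which solves the inner problem exactly.

(iii) The critical ratio $\rho=\overline P/\overline S$ tends to zero in the hard instances. For uniform instances with $\theta<1$, this is necessary. Write $T=\overline P\sum_iD_i$, and let the $k$ largest deviations sum to $\mu\sum_iD_i$. Total sales never exceed total own demand, so $v^*\le(1-\mu)T$. Also $f(\boldsymbol D)=(1-\mu/\rho)T$ and $f(\boldsymbol D-\boldsymbol l)\ge(1-\theta)T$. Ordering $\boldsymbol D$ when $\mu\le\theta\rho$, and $\boldsymbol D-\boldsymbol l$ otherwise, thus has ratio $(1-\theta)/(1-\theta\rho)$.

### 5.2. General Instances

Proposition 1(iii) loses one factor by ignoring the budget and another by approximating a cut. We now force both losses on the same instance. To keep it substochastic, we first pass to acyclic digraphs.

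**Lemma 3.** *For fixed $\eta>0$, a weighted digraph $H'$ can be transformed in polynomial time into an acyclic one $H$ with $\operatorname{opt}(H')\le\operatorname{opt}(H)\le\operatorname{opt}(H')+\eta$.*

*Proof.* See Appendix A.3. □

Let $H$ be acyclic, with $|W|\le m^{O(1)}$. Each vertex will become a layer of many products. The difficulty is that the retailer could leave a small but influential part of a layer unstocked and stock the rest. One vertex would then lie on both sides of the cut. We prevent this by spreading each source over the layer with pairwise independent hashing.

Take $1/\eta$ to be an integer, and choose a prime $q$ with $|W|\kappa/\eta\le q\le2|W|\kappa/\eta$. Let $a\ge1$ be least with $q^a\ge|U|$, and identify $U$ with a subset of $\mathbb F_q^a$. Define
$$\Omega=\mathbb F_q^a\times\mathbb F_q,\qquad\Omega_u=\{(x,\langle x,u\rangle):x\in\mathbb F_q^a\}\quad(u\in U).$$
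Then $q^2\le|\Omega|\le q^2|U|$ and $|\Omega_u|=|\Omega|/q$. For a function $\xi$ on $\Omega$, let $\bar\xi$ be its mean, let $\xi[u]$ be its mean on $\Omega_u$, and let $\xi[A]=\frac1d\sum_{u\in A}\xi[u]$.

**Lemma 4.** *Suppose that $\varphi$ is unsatisfiable, and let $\xi_g:\Omega\to[0,1]$ for $g\in W$. All but at most $\sigma/L^2$ members $A\in\mathcal F_0$ satisfy $|\xi_g[A]-\bar\xi_g|\le2\eta$ for every $g\in W$.*

*Proof.* Under the uniform measure, the events $\Omega_u$ are pairwise independent and have probability $1/q$. Hence the functions $(q\mathbb 1_{\Omega_u}-1)/\sqrt{q-1}$ are orthonormal. Bessel's inequality gives $\sum_u(\xi_g[u]-\bar\xi_g)^2\le q$ for each $g$.

Let $Z$ be the set of $u$ with $|\xi_g[u]-\bar\xi_g|>\eta$ for some $g$. Then
$$|Z|\le|W|q/\eta^2\le2|W|^2\kappa/\eta^3\le L\kappa.$$
By Lemma 1(ii), all but $\sigma/L^2$ members have $|A\cap Z|<d/L$. For these, $|\xi_g[A]-\bar\xi_g|\le\eta+1/L\le2\eta$. □

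**Construction II.** The products are the triples $(h,A,\omega)\in W\times\mathcal F\times\Omega$. Those with first index $h$ form *layer* $h$, and those with middle index $A$ form *group* $A$. Each has demand $D=\eta/(|W||\Omega|)$ and deviation $\theta D$. Set $k=n\kappa/q$, an integer, and use (2). The substitution rate from $(g,A',\omega')$ to $(h,A,\omega)$ is
$$w_{gh}\cdot\frac{|W|q}{\eta|\mathcal F||\Omega|}\cdot\frac{|\{u\in A:\omega'\in\Omega_u\}|}{d}.$$
This is at most $|W|/(\eta q)\le1$. The instance can be built in time $2^{O(m^{4/5})}$.

For an order $\boldsymbol Q$, let $\beta_h(\boldsymbol Q)$ be the fraction of products in layer $h$ whose order exceeds $D$. Let $\mathcal E(\boldsymbol Q)$ consist of those $A$ whose group has total leftover at least $2\eta$ in scenario $\mathbf 1$. Both are easy to compute.

**Proposition 3.** *Construction II has the following properties.*

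(i) *If $\varphi$ is unsatisfiable, then $v^*\ge(\operatorname{opt}(H)-4\eta)|\mathcal F|$.*

(ii) *If $f(\boldsymbol Q)\ge0$, then $\mathcal E(\boldsymbol Q)$ is safe.*

(iii) *If $\varphi$ is unsatisfiable, then every order satisfies*
$$f(\boldsymbol Q)\le\big((1-\theta)\operatorname{val}(\boldsymbol\beta(\boldsymbol Q))+6\eta\big)|\mathcal F|+2|\mathcal E(\boldsymbol Q)|.$$

(iv) *A polynomial-time change of units makes the instance substochastic, and preserves all profits and the relation $\boldsymbol l=\theta\boldsymbol D$.*

*Proof.* See Appendix A.4. □

By part (iii), a good order either reveals a good cut or advances the removal procedure. This leads to the second main result.

**Theorem 2.** *Fix a rational $\theta\in(0,1]$ and $\varepsilon>0$, and suppose that $\mathrm{GapDiCut}(\lambda_1,\lambda_0)$ is NP-hard. Under ETH, no polynomial-time algorithm for R-MNMS has ratio*
$$r=(1-\theta)\frac{\lambda_0}{\lambda_1}+\varepsilon,$$
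*even on substochastic instances with $\boldsymbol l=\theta\boldsymbol D$.*

*Proof.* Suppose that such an algorithm exists, so $r\le1$. By Proposition 3(iv), it can be applied to Construction II. Choose $\eta\le\varepsilon\lambda_1/13$ with $1/\eta$ an integer.

We build a *selector*. It receives two formulas $\varphi,\varphi'$ with at most $m$ clauses each, and returns one of them. If exactly one is satisfiable, it must return that one.

From $\varphi'$, the gap reduction and Lemma 3 give an acyclic $H$. It has $\operatorname{opt}(H)\ge\lambda_1$ if $\varphi'$ is satisfiable, and $\operatorname{opt}(H)\le\lambda_0+\eta$ otherwise. Run the removal procedure for $\varphi$. In Step 2, apply the algorithm to Construction II and take $\mathcal E(\boldsymbol Q)$, which is safe because $f(\boldsymbol Q)\ge rv^*\ge0$.

Return $\varphi'$ as soon as some output has $\operatorname{val}(\boldsymbol\beta(\boldsymbol Q))>\lambda_0+\eta$, or the procedure completes. Return $\varphi$ if the procedure stalls first.

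*Case 1: only $\varphi$ is satisfiable.* No output has $\operatorname{val}(\boldsymbol\beta(\boldsymbol Q))>\lambda_0+\eta$, and the procedure cannot complete, by Lemma 2. The selector returns $\varphi$.

*Case 2: only $\varphi'$ is satisfiable.* By Proposition 3(i), every output satisfies
$$f(\boldsymbol Q)\ge r(\lambda_1-4\eta)|\mathcal F|\ge\big((1-\theta)\lambda_0+9\eta\big)|\mathcal F|.$$
If $\operatorname{val}(\boldsymbol\beta(\boldsymbol Q))\le\lambda_0+\eta$, Proposition 3(iii) gives $|\mathcal E(\boldsymbol Q)|\ge\eta|\mathcal F|$. Thus the procedure does not stall, and the selector returns $\varphi'$.

To decide 3SAT, fix the variables one at a time, letting the selector choose between the two restricted formulas. This preserves satisfiability, so it suffices to check the final assignment. There are at most $3m$ calls, and the total time is $2^{O(m^{4/5})}$. □

Combining Theorem 2 with Fact 1 and Proposition 1(iii) gives the threshold.

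**Corollary 1.** *Fix a rational $\theta\in(0,1]$ and $\varepsilon>0$.*

(i) *Under ETH, no polynomial-time algorithm for R-MNMS has ratio $\frac{12}{13}(1-\theta)+\varepsilon$.*

(ii) *A randomized polynomial-time algorithm has ratio $(1-\theta)\alpha_{\rm DC}-\varepsilon$. Under randomized ETH and UGC, none has ratio $(1-\theta)\alpha_{\rm DC}+\varepsilon$.*

## 6. Conclusion

Under NETH, the conservative approximation of [24] has the best worst-case ratio of all compact conservative formulations, namely $1-\theta$. Under randomized ETH and UGC, polynomial-time algorithms lose exactly the further factor $\alpha_{\rm DC}$. In both cases the optimal guarantee is obtained without using the budget of uncertainty.

These are asymptotic results on instances with small critical ratios, so they do not conflict with the small gaps observed in [24]. Two questions remain: the thresholds for a fixed critical ratio, and whether the exponential time hypotheses can be replaced by $\mathrm P\ne\mathrm{NP}$ and $\mathrm{NP}\ne\mathrm{coNP}$.

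## Appendix A. Proofs

### A.1 Proof of Proposition 1

Let $v^{\det}(\boldsymbol b)$ be the optimal profit for a deterministic demand vector $\boldsymbol b$. Profit is nondecreasing in demand and positively homogeneous in orders and demands together. Hence
$$v^{\det}(\boldsymbol D-\boldsymbol l)\ge(1-\theta)v^{\det}(\boldsymbol D)\ge(1-\theta)v^*.\tag{5}$$
By [23, Theorem 1], restated as [24, Theorem 4],
$$v^{\det}(\boldsymbol b)=\max_{\Gamma\subseteq[n]}\sum_{i\notin\Gamma}\overline P_i\Big(b_i+\sum_{j\in\Gamma}\alpha_{ji}b_j\Big).\tag{6}$$
The value of each $\Gamma$ is earned by ordering zero on $\Gamma$ and the amount in parentheses elsewhere. For $\boldsymbol b=\boldsymbol D-\boldsymbol l$, this order is at most $\boldsymbol M$.

(i) In the inner maximum of (1), each $y_{ji}$ has a nonnegative coefficient. Replacing it by $x_i$ bounds that maximum by $\sum_i\overline S_i(Q_i-D_i+l_i-\sum_j\alpha_{ji}\psi'_j)_+$. Thus the objective of (1) is at least $\Pi(\boldsymbol Q,\mathbf 1)$, and $v^{CA}\ge v^{\det}(\boldsymbol D-\boldsymbol l)$. Apply (5).

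(ii) Product $i$ sells at most $\min\{Q_i,\tilde D_i\}$ plus its inflow. In a substochastic instance the inflows sum to at most $\sum_j(\tilde D_j-Q_j)_+$, so the total sales are at most $\sum_i\tilde D_i$. Hence $v^*\le\overline P\sum_iD_i$. The order $\boldsymbol D-\boldsymbol l$ always sells out and earns at least $(1-\theta)\overline P\sum_iD_i$.

(iii) Let $\boldsymbol b=\boldsymbol D-\boldsymbol l$. Give arc $(j,i)$ weight $\overline P_i\alpha_{ji}b_j$, and add a root with an arc of weight $\overline P_ib_i$ to each $i$. Moving the root to the source side never decreases a directed cut, so (6) is a Max-DiCut problem. An $r$-approximate cut gives an order with
$$f(\boldsymbol Q)\ge\Pi(\boldsymbol Q,\mathbf 1)\ge r\,v^{\det}(\boldsymbol D-\boldsymbol l).$$
Apply (5). For a randomized cut algorithm, repeating it and keeping the heaviest cut reduces the failure probability below $1/n$. □

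### A.2 Proof of Lemma 1

We use three known results.

- **Gap clique.** From $\varphi$ one can compute in polynomial time an integer $K$ with $m\le K\le m(\log m)^{O(1)}$ and a graph $G$ on $N$ vertices, where $K\le N=O(K)$. If $\varphi$ is satisfiable, $G$ has a $K$-clique. Otherwise every clique has size at most $K/2$. This is the reduction of [12] applied to the PCP of [10] with $\log_2m+O(\log\log m)$ random bits, $O(1)$ queries, perfect completeness and soundness $1/2$.
- **Motzkin–Straus theorem [17].** If every clique has size at most $K/2$, then two independent vertices with a common distribution are adjacent with probability at most $1-2/K$.
- **Azuma's inequality.** A martingale with $t$ increments, each bounded by one in absolute value, ends at least $\lambda\ge0$ below its start with probability at most $e^{-\lambda^2/(2t)}$.

Set
$$t=\lceil K^{3/4}\rceil,\qquad L=2^{\lceil K^{1/8}\rceil},\qquad\kappa=\binom Kt,\qquad\sigma=\binom K{2t},\qquad d=\binom{2t}t.$$
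Let $U$ consist of all $t$-element sets of vertices of $G$. For each $2t$-clique, put the collection of its $t$-element subsets into $\mathcal F_0$. This takes time $N^{O(t)}=2^{O(m^{4/5})}$, and $|U|\ge\kappa\ge2^t\ge L$.

For part (i), let $Z$ consist of the $t$-element subsets of a $K$-clique.

For part (ii), suppose that every clique has size at most $K/2$, and let $|Z|\le L\kappa$. Let $\mathcal C$ be the family of $2t$-cliques that have at least a $1/L$ fraction of their $t$-element subsets in $Z$. We may assume $\mathcal C\neq\emptyset$. Choose $C\in\mathcal C$ uniformly, and let $X_1,\dots,X_{2t}$ be a uniformly random ordering of $C$. Then
$$\mathbb H(X_1,\dots,X_{2t})=\ln\big((2t)!\,|\mathcal C|\big).$$

**Claim 1.** $\mathbb H(X_1,\dots,X_{2t})\le2\,\mathbb H(X_1,\dots,X_t)-2t^2/K$.

*Proof.* Put $h_j=\mathbb H(X_j\mid X_1,\dots,X_{j-1})$. Fix $j<2t$ and condition on a value of $(X_1,\dots,X_{j-1})$. The vertices $X_j$ and $X_{j+1}$ have a common marginal law $\pi$, and their joint law $\nu$ is supported on adjacent pairs. By Jensen's inequality and the Motzkin–Straus theorem, their mutual information satisfies
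$$\sum_{\nu(x,y)>0}\nu(x,y)\ln\frac{\nu(x,y)}{\pi(x)\pi(y)}\ \ge\ -\ln\sum_{\nu(x,y)>0}\pi(x)\pi(y)\ \ge\ -\ln\Big(1-\frac2K\Big)\ \ge\ \frac2K.$$
By symmetry, $\mathbb H(X_{j+1}\mid X_1,\dots,X_{j-1})=h_j$. So the mutual information, averaged over the conditioning, equals $h_j-h_{j+1}$. Thus $h_{t+j}\le h_j-2t/K$ for all $j\in[t]$. Sum over $j$ and use the chain rule. □

**Claim 2.** $\mathbb H(X_1,\dots,X_t)\le\ln(t!\,\kappa)+O(K^{7/16}\ln K)$.

*Proof.* Let $Y=\{X_1,\dots,X_t\}$ and $\Delta=\min_{u\in Z}|Y\setminus u|$. Exchanging one element of $Y$ changes $\Delta$ by at most one.

Fix $C$, and reveal $X_1,\dots,X_t$ in order. Given the earlier vertices, let $x,x'$ be two possible values of $X_j$. Transposing $x$ and $x'$ is a bijection between the corresponding orderings of $C$, and it changes $Y$ by at most one exchange. Hence the martingale of conditional expectations of $\Delta$ has increments bounded by one.

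Since $\Pr[\Delta=0\mid C]\ge1/L$, Azuma's inequality gives
$$\frac1L\le\exp\Big(-\frac{\mathbb E[\Delta\mid C]^2}{2t}\Big).$$
Therefore $\mathbb E[\Delta]\le\sqrt{2t\ln L}=O(K^{7/16})$.

The set $Y$ is determined by a nearest $u\in Z$, the number $\Delta$, the $\Delta$ vertices removed from $u$, and the $\Delta$ vertices added. Consequently,
$$\mathbb H(Y)\le\ln(L\kappa)+\ln(t+1)+2\,\mathbb E[\Delta]\ln N=\ln\kappa+O(K^{7/16}\ln K).$$
The ordering of $Y$ contributes at most $\ln t!$. □

The two claims give
$$\ln\big((2t)!\,|\mathcal C|\big)\le2\ln(t!\,\kappa)-\frac{2t^2}K+O(K^{7/16}\ln K).$$
On the other hand, using $1-x\ge e^{-x/(1-x)}$ for $0\le x<1$, and $t\le K/6$,
$$\frac{(2t)!\,\sigma}{(t!\,\kappa)^2}=\prod_{j=0}^{t-1}\Big(1-\frac t{K-j}\Big)\ge\exp\Big(-\frac{t^2}{K-2t}\Big)\ge\exp\Big(-\frac{3t^2}{2K}\Big).$$
Since $t^2/K\ge\sqrt K$, it follows that
$$\ln\frac{|\mathcal C|}\sigma\le-\frac{\sqrt K}2+O(K^{7/16}\ln K)\le-2\ln L$$
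for large $K$. This proves part (ii). □

### A.3 Proof of Lemma 3

Let $H'$ have vertex set $W'$ and weights $w'$, and put $b=\lceil\eta^{-2}\rceil$. The vertex set of $H$ is $W'\times\{0,1\}^b$.

Its weights are the probabilities of the following random arc. Draw $(g,h)$ according to $w'$. Draw $j$ uniformly from $\{0,\dots,b-1\}$, a uniform $x\in\{0,1\}^j$, and independent uniform $y,y'\in\{0,1\}^{b-j-1}$. The arc goes from $(g,x0y)$ to $(h,x1y')$.

Every arc increases the binary string lexicographically, so $H$ is acyclic. Copying a cut of $H'$ preserves its weight, which gives the first inequality.

For the second, fix a $0/1$ labeling of $H$. Let $\beta_h(x)$ be the average label of the vertices $(h,\cdot)$ whose string begins with $x$. Put
$$\delta_h(x)=\beta_h(x1)-\beta_h(x)=\beta_h(x)-\beta_h(x0).$$
Along a uniformly random string, these averages form a martingale in $[0,1]$ with increments $\pm\delta_h(x)$. The expected squared increments sum to the variance of the final value, which is at most $1/4$. For the random prefix $x$ above, this gives $\mathbb E|\delta_h(x)|\le1/(2\sqrt b)$.

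The weight of the cut is therefore
$$\mathbb E\sum_{g,h}w'_{gh}\big(1-\beta_g(x0)\big)\beta_h(x1)\le\mathbb E\sum_{g,h}w'_{gh}\big(1-\beta_g(x)\big)\beta_h(x)+\frac1{\sqrt b}\le\operatorname{opt}(H')+\eta.\qquad\square$$

### A.4 Proof of Proposition 3

Fix an order and a scenario. Let $\xi_g(\omega')\in[0,1]$ be the average over $A'\in\mathcal F$ of the unmet demand of $(g,A',\omega')$, divided by $D$. Substituting the rates and the value of $D$, the inflow of $(h,A,\omega)$ is
$$\sum_gw_{gh}\,\frac q{|\Omega|^2}\,\frac1d\sum_{u\in A}\sum_{\omega'\in\Omega_u}\xi_g(\omega')=\frac1{|\Omega|}\sum_gw_{gh}\,\xi_g[A].\tag{7}$$
Each group thus has total inflow at most one and total own demand at most $\eta$. Its effective demand is at most two, so (3) applies.

**(i)** Let $\boldsymbol\beta\in\{0,1\}^W$ attain $\operatorname{opt}(H)$, and order
$$Q_{(h,A,\omega)}=\frac{1-3\eta}{|\Omega|}\,\beta_h\sum_gw_{gh}(1-\beta_g).$$
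Each group orders $(1-3\eta)\operatorname{opt}(H)\le1$ in total.

Fix $\boldsymbol z\in X$. Since $k=|W||\mathcal F||\Omega|\kappa/q\le\eta|\mathcal F||\Omega|$, at most an $\eta$ fraction of any layer deviates. A layer $g$ with $\beta_g=0$ is unstocked, so $\bar\xi_g\ge1-\eta$.

By Lemma 4, all but $\sigma/L^2$ groups have $\xi_g[A]\ge1-3\eta$ for every such $g$. By (7), those groups have no leftover. The total leftover is therefore at most $\sigma/L^2$, and
$$f(\boldsymbol Q)\ge(1-3\eta)\operatorname{opt}(H)|\mathcal F|-|\mathcal F|/L\ge(\operatorname{opt}(H)-4\eta)|\mathcal F|.$$

**(ii)** Let $|Z|=\kappa$. Let $\boldsymbol z$ lower the demand of exactly the products whose last index lies in $\bigcup_{u\in Z}\Omega_u$. There are at most $n\kappa/q=k$ of them, so $\boldsymbol z\in X$.

The unmet demand of a product depends only on its own order and own demand. Hence, for $A\subseteq Z$, every $\xi_g[A]$ has the same value in scenarios $\boldsymbol z$ and $\mathbf 1$. By (7), so does every inflow in group $A$. The own demands in the group differ by at most $\eta$ in total.

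If also $A\in\mathcal E(\boldsymbol Q)$, the group therefore has leftover at least $\eta$ in scenario $\boldsymbol z$. By (3), $Z$ contains at most $4\sigma/(\eta L)$ members of $\mathcal E(\boldsymbol Q)$.

**(iii)** Call a product *large* if its order exceeds $D$. Let $\beta_h(A)$ be the fraction of $\omega$ for which $(h,A,\omega)$ is large. Its average over $A\in\mathcal F$ is $\beta_h=\beta_h(\boldsymbol Q)$.

First consider scenario $\mathbf 1$. Large products have no unmet demand, and the others have at most $(1-\theta)D$. Thus $\bar\xi_g\le(1-\theta)(1-\beta_g)$.

A large product sells at most $D$ plus its inflow, and any other product sells at most $D$. By (7), the sales $B_A$ of group $A$ in this scenario satisfy
$$B_A\le\eta+\sum_{g,h}w_{gh}\,\beta_h(A)\,\xi_g[A].$$
By Lemma 4, all but $\sigma/L^2$ groups have $\xi_g[A]\le(1-\theta)(1-\beta_g)+2\eta$ for every $g$. For the remaining groups, the double sum is at most one. Since $\sigma/L^2\le2|\mathcal F|/L^2\le\eta|\mathcal F|$, summing gives
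$$\sum_{A\in\mathcal F}B_A\le\big((1-\theta)\operatorname{val}(\boldsymbol\beta)+4\eta\big)|\mathcal F|.$$

Now consider scenario $\mathbf 0\in X$. A group outside $\mathcal E(\boldsymbol Q)$ sells at most its total order, which is less than $B_A+2\eta$. A group in $\mathcal E(\boldsymbol Q)$ sells at most two. Since $f(\boldsymbol Q)$ is at most the total sales in this scenario,
$$f(\boldsymbol Q)\le\sum_{A\in\mathcal F}B_A+2\eta|\mathcal F|+2|\mathcal E(\boldsymbol Q)|,$$
which proves the claim.

**(iv)** Number the vertices by $\tau:W\to[\,|W|\,]$ so that $w_{gh}>0$ implies $\tau(g)<\tau(h)$. For a product $i$ in layer $h$, put $\gamma_i=n^{\tau(h)}$. Divide $D_i$ and $l_i$ by $\gamma_i$, multiply $p_i,c_i,s_i$ by $\gamma_i$, and replace $\alpha_{ji}$ by $\alpha_{ji}\gamma_j/\gamma_i$.

Every new rate is at most $1/n$, so the instance is substochastic. Under the bijection $Q_i\mapsto Q_i/\gamma_i$, the effective demand of product $i$ is divided by $\gamma_i$ in every scenario. All profits are therefore unchanged. Since $|W|\le n$, the encoding length grows only polynomially. □
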